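# Learning of couplings for kinetic Ising models: two correlation matrices determine a trajectory of linear length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean field estimator for the couplings of a kinetic Ising model reads a trajectory of $N$ spins and length $T=\alpha N$ only through two empirical correlation matrices. We ask how much of its statistical inefficiency is forced by this reduction, and prove that at fixed $\alpha\ge1$ none is. At any positive temperature, and for any couplings with zero diagonal and bounded operator norm, the whole trajectory can be recovered from the two matrices with high probability, up to a global flip. For Gaussian couplings the matrices suffice to attain the Bayes error of the complete data, even after rounding to a small fixed fraction of their sampling noise. Approximate recovery of the unordered transitions remains possible up to $T=cN\ln N$, and this order is optimal. The reconstruction uses exhaustive search.

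## 1. Introduction

Mean field methods are widely used to infer the couplings of a network from its activity [2, 3]. Their standard test case is the kinetic Ising model, in which $N$ spins are updated in parallel and independently according to

$$P(\sigma_i(t+1)\mid\sigma(t))=\frac{e^{\beta\sigma_i(t+1)(J\sigma(t))_i}}{2\cosh\beta(J\sigma(t))_i},\qquad J_{ii}=0. \tag{1}$$

For independent couplings $J_{ij}\sim\mathcal N(0,1/N)$, Mézard and Sakellariou [2] found an exact mean field (EMF) relation. It gives an explicit estimator built from the equal time and one step delayed correlation matrices. Bachschmid-Romano and Opper [1] computed its error at $T=\alpha N$ by the replica method and compared it with the optimal error for large $\alpha$:

$$\varepsilon_{EMF}=\frac{1-a^2}{a^2}\frac{C_{-1}}{\alpha-1},\qquad \varepsilon_{opt}\simeq\frac{C_{-1}}{\beta a\alpha}. \tag{2}$$

Here $a=\beta\,\mathbb E[1-\tanh^2\beta Z]$ for a standard Gaussian $Z$, and $C_{-1}$ is the normalised trace of the inverse correlation matrix. The ratio of the two errors diverges as $\beta\to\infty$.

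One might attribute this gap to discarded data, since the likelihood involves more than pair correlations. There would then be a lower bound, above the optimal error, for every method that uses only the two matrices. We show that no such bound exists in the limit studied in [1]. We construct a procedure that recovers the trajectory itself from the two matrices, however large the fixed value of $\alpha$. We also find the order of the length at which approximate recovery breaks down.

In equilibrium Ising models pair correlations are sufficient by construction, and the difficulty is computational [4, 5]. Our problem is closer to the factorisation of a Gram matrix $XX^\top$ with an $N\times T$ sign matrix $X$. For $T$ sufficiently below $N$, the span of independent random columns contains no other sign vectors [6]. For $T=O(\sqrt N)$ there is an efficient factorisation algorithm [7]. Both results use the column space, which carries no information once $X$ has rank $N$. For extensive rank and independent discrete entries, Barbier et al. [8] gave mean field and numerical evidence for a phase in which factorisation is possible. We know of no earlier proof of recovery at arbitrary fixed $T/N$, even for $J=0$.

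Our proof uses the coin weighing argument of Erdős and Rényi [9] and the theorem of Friedgut, Kalai and Naor [10] on almost linear Boolean functions. It needs no replica assumption and no mixing property of the dynamics.

## 2. Estimators

Except where the couplings are said to be Gaussian, $J$ is any matrix with

$$J_{ii}=0,\qquad \beta\|J\|\le K, \tag{3}$$

where $\|\cdot\|$ is the operator norm and $K$ is an arbitrary constant. The Gaussian ensemble satisfies (3) with $K=3\beta$, with probability $1-e^{-cN}$. All bounds are uniform in $\sigma(0)\in[-1,1]^N$. They therefore cover a stationary start, and also a uniformly random $\sigma(1)$, which corresponds to $\sigma(0)=0$. Throughout, $\alpha=T/N\ge1$ and $N$ is large.

The trajectory is the array $\Sigma=(\sigma(1),\dots,\sigma(T+1))$. Let $X$ and $X^+$ consist of its first and last $T$ columns, with rows $x_i$ and $x_i^+$. The EMF estimator is $a^{-1}\hat D\hat C^{-1}$, where

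$$\hat C=XX^\top/T,\qquad \hat D=X^+X^\top/T.$$

The maximum likelihood (ML) estimator minimises

$$E_\Sigma(J)=\sum_{i,t}\left[-\beta X^+_{it}(JX)_{it}+\ln2\cosh\beta(JX)_{it}\right]. \tag{4}$$

These quantities are unchanged if we reorder the transitions $(\sigma(t),\sigma(t+1))$ or flip the sign of any of them. We therefore compare arrays by

$$\operatorname{dist}(\Sigma,\Sigma')=\min_\Pi\frac1{2NT}\sum_i\left[d(x_i',\Pi x_i)+d(x_i'^+,\Pi x_i^+)\right],$$

where $d$ is the Hamming distance and $\Pi$ runs over $T\times T$ signed permutation matrices. We compare pairs of matrices by

$$\Delta^2=\frac T{N^2}\left(\|\hat C-\hat C'\|_F^2+\|\hat D-\hat D'\|_F^2\right).$$

Thus $\Delta$ measures the error per entry in units of the sampling noise $T^{-1/2}$.

Write $|v|$ for the Euclidean norm and $|v|_0$ for the number of nonzero entries. Given $\kappa,\eta,\delta>0$, let $A$ consist of the first $n=\lceil\kappa N\rceil$ rows of $X$. We call the array, or $A$, *regular* if

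$$|Av|\ge\delta\sqrt{nT}\quad\text{for all }v\in\{0,\pm1,\pm2\}^T\text{ with }|v|_0\ge\eta T. \tag{5}$$

The *reconstruction* takes a pair of matrices and returns a regular array whose correlation matrices are closest to them in $\Delta$. Its parameters are chosen in section 4. They depend on $K$, $\alpha$ and the desired accuracy, but not on $J$.

## 3. Statistics of single spin histories

Call a random sign *$p$-soft* if each of its values has probability at least $p$, and *hard* otherwise. Let $H$ be the binary entropy in nats, so that a Hamming ball of radius $uT\le T/2$ has at most $e^{H(u)T}$ points. We use two standard bounds for vectors with independent coordinates.

- **(F1)** Suppose that $k$ columns of $M$ are linearly independent, and that the corresponding coordinates of $z$ take no value with probability above $1-p$. Then $P(Mz=w)\le(1-p)^k$ for every $w$. This follows by conditioning on the other coordinates [6].
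- **(F2)** If an integer vector $v$ is nonzero on $k$ coordinates where $x$ is $p$-soft, then $P(|x\cdot v|\le s)\le C(1+s)/\sqrt{pk}$. This is the Kolmogorov–Rogozin inequality [12].

**Lemma 1.** *Given all other rows of $\Sigma$, the entries of row $i$ are independent. For every $\theta>0$ there is $p=p(\theta,K)>0$ such that, in every array and at every time, all but $\theta N$ entries are $p$-soft under these conditional laws.*

*Proof.* Since $J_{ii}=0$, no term in the logarithm of the path probability contains two entries of the same row. This gives the independence.

Put $\xi=\sigma(t+1)-\tanh\beta J\sigma(t)$, with $\xi=0$ for $t=T+1$. By Taylor's formula, flipping $\sigma_i(t)$ changes the logarithm by at most

$$2\beta|(J\sigma(t-1))_i|+2\beta|(J^\top\xi)_i|+2K^2.$$

By (3), the squares of these numbers sum over $i$ to at most $C(K)N$. Markov's inequality completes the proof. ∎

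The rows are dependent, but Lemma 1 holds in *every* configuration. This is enough for binomial tail bounds.

**Lemma 2.** *Condition on the rows outside a set of $n$ rows. For each row $i$ in the set, let $E_i$ be an event depending on that row only. Suppose that in every configuration all but $m$ of these rows satisfy $P(E_i\mid\text{other rows})\le\rho<1$. Then the number $Y$ of events that occur is stochastically dominated by $m+\mathrm{Bin}(n-m,\rho)$.*

*Proof.* Let $G_i$ be the event that the bound holds for row $i$, and let $Y_i=Y-\mathbf 1_{E_i}$. Neither depends on row $i$. For $j>m$,

$$(j-m)P(Y=j)\le\sum_iP(G_i,E_i,Y_i=j-1)\le\frac\rho{1-\rho}\sum_iP(E_i^c,Y_i=j-1).$$

The last sum equals $(n-j+1)P(Y=j-1)$. Hence $P(Y=m+l)/P(\mathrm{Bin}(n-m,\rho)=l)$ is nonincreasing in $l\ge0$, which implies the domination. ∎

**Lemma 3.** *(a) Given $\kappa,\eta$, there is $C$ such that, if $\delta=e^{-C\alpha}\ge T^{-1/2}$, then $\Sigma$ is regular with probability at least $1-e^{-T}$.*

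*(b) For bounded $\alpha$ there are $c,c_1>0$ such that, with probability at least $1-e^{-cN}$, we have $|\Sigma v|_0\ge c_1N$ for every nonzero $v\in\{0,\pm1\}^{T+1}$.*

*Proof.* (a) Fix $v$ as in (5) and use Lemma 1 with $\theta=\kappa/4$. All but $n/2$ of the first $n$ rows are soft on at least half the support of $v$. For these rows, (F2) bounds the conditional probability of $|x_i\cdot v|<2\delta\sqrt T$ by $C'\delta$.

If $|Av|<\delta\sqrt{nT}$, this event occurs in at least $3n/4$ rows. By Lemma 2 that has probability at most $2^n(C'\delta)^{n/4}$. Sum over the at most $5^T$ vectors and take $C$ large.

(b) Let $k=|v|_0$. The same argument, applied to all rows and to the event of being orthogonal to $v$, gives

$$P(|\Sigma v|_0<c_1N)\le e^{H(c_1)N}\min(1-p,\,C/\sqrt k)^{N/4}.$$

For $k$ above a large constant this absorbs the count $3^{T+1}$. There are polynomially many other vectors, and for them it suffices to take $c_1$ small. ∎

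## 4. Reconstruction from the correlation matrices

Suppose that two arrays have the same $\hat C$. Their first rows $A,A'$ then satisfy $Ax_i=A'x_i'$ for all $i$. Hence $x_i'$ is approximately a function $\phi(x_i)$, and regularity makes $\phi$ almost additive. Since $A'$ has few rows, there are few candidates for $\phi$. The next proposition, proved in appendix A, shows that each candidate is close to a signed permutation outside an exponentially small set.

Call a product measure on $\{\pm1\}^T$ *$(\theta,p)$-soft* if all but $\theta T$ coordinates are $p$-soft.

**Proposition 1.** *For all $\theta,p>0$ there is $\eta\in(0,\theta)$ such that the following holds for large $T$. Let $\mathcal D\subset\{\pm1\}^T$, and let $\phi:\mathcal D\to\{\pm1\}^T$ satisfy*

*(i) $|\phi(x^1)+\phi(x^2)-\phi(x^3)-\phi(x^4)|_0\le\eta T$ whenever $x^1+x^2=x^3+x^4$;*

*(ii) $d(x,x')\le\eta T$ whenever $\phi(x)=\phi(x')$.*

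*Then there is a signed permutation $\Pi$ such that*

$$\mathcal B=\{x\in\mathcal D:\ d(\phi(x),\Pi x)>9\theta T\}$$

*has measure at most $e^{-\eta T}$ under every $(\theta,p)$-soft product measure.*

**Proposition 2.** *Given $K,\tau>0$, there are $\kappa,\eta,c,C>0$ such that the following holds with $\delta=e^{-C\alpha}$ and $\alpha\le c\ln N$. With probability at least $1-2e^{-T}$, the array $\Sigma$ is regular and every regular $\Sigma'$ with $\Delta\le c\delta$ satisfies $\operatorname{dist}(\Sigma,\Sigma')\le\tau$.*

*Proof.* We may assume $\tau<1$. Let $\theta=\tau/16$ and $p=p(\theta^2,K)$. In every configuration, the conditional law of $x_i$ is $(\theta,p)$-soft for all but $\theta N$ rows. The same holds for $x_i^+$. Take $\eta$ from Proposition 1, put $\kappa=\theta\eta/4$, and take $\delta$ from Lemma 3(a).

For regular $A,A'$, let $\mathcal D$ be the set of sign vectors $x$ such that

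$$|Ax-A'y|<\tfrac12\delta\sqrt{nT} \tag{6}$$

for some sign vector $y$. Let $\phi(x)$ be one such $y$. If $x^1+x^2=x^3+x^4$, their images satisfy $|A'(y^1+y^2-y^3-y^4)/2|<\delta\sqrt{nT}$. Regularity of $A'$ therefore gives (i). Regularity of $A$ gives (ii) in the same way. We obtain $\Pi$ and $\mathcal B$, depending only on $A$ and $A'$.

Condition on the first $n$ rows of $\Sigma$ and fix $A'$. By Lemma 2, the probability that more than $2\theta N$ of the other $x_i$ lie in $\mathcal B$ is at most $2^Ne^{-\theta\eta NT}$. The same bound holds for the $x_i^+$. There are at most $2^{nT}$ matrices $A'$. So, with probability at least $1-e^{-T}$, neither event occurs for any $A'$.

Now let $\Sigma'$ be regular with $\Delta\le\frac12\sqrt{\kappa\theta}\,\delta$. We have

$$\sum_i\left(|Ax_i-A'x_i'|^2+|Ax_i^+-A'x_i'^+|^2\right)\le TN^2\Delta^2.$$

For all but $\theta N$ rows, both pairs $(x_i,x_i')$ and $(x_i^+,x_i'^+)$ therefore satisfy (6). By regularity of $A'$, the vectors $x_i'$ and $x_i'^+$ are then within $\eta T$ of $\phi(x_i)$ and $\phi(x_i^+)$.

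After discarding at most $6\theta N$ rows in total, both $d(x_i',\Pi x_i)$ and $d(x_i'^+,\Pi x_i^+)$ are at most $10\theta T$. Hence $\operatorname{dist}\le16\theta$. ∎

To remove the remaining errors we measure them by rank. Aaronson and Nguyen [11] studied orthogonal matrices that keep an inverse polynomial fraction of the cube inside the cube. We need a bound at all exponential scales, which is proved in appendix B.

**Proposition 3.** *For every $p>0$ there is $\eta_1>0$ with the following property. Let $O$ be an orthogonal $T\times T$ matrix and $r=\min_\Pi\operatorname{rank}(O-\Pi)$. Let $\mu_1,\dots,\mu_N$ be product measures on $\{\pm1\}^T$, with each coordinate $p$-soft in all but $N/100$ of them. Then, for all but $N/10$ indices $i$,*

$$\mu_i\{x:Ox\in\{\pm1\}^T\}\le e^{-\eta_1r}.$$

**Proposition 4.** *Given $K$ and $\alpha_0$, the parameters in (5) can be chosen so that the following holds for $\alpha\le\alpha_0$. With probability at least $1-e^{-cN}$, the regular arrays with correlation matrices $(\hat C,\hat D)$ are exactly $\Sigma$ and $-\Sigma$.*

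*Proof.* Let $p=p(1/100,K)$ and take $\eta_1$ from Proposition 3. Choose $\tau_1\le1/100$, and then $\tau<\min(\tau_1,c_1)$, so that

$$2\alpha_0H(7\tau_1)+H(\tau_1)\le\eta_1/8,\qquad \ln M:=(H(\tau)+\tau\ln2)T\le p\tau_1N/4. \tag{7}$$

Apply Proposition 2 with accuracy $\tau^2/2$, and let $\Sigma'$ be a regular array with the same matrices. After a signed permutation of its transitions, there is a set $G$ of at least $(1-\tau)N$ rows with $d(x_i,x_i')\le\tau T$. Put

$$F=\operatorname{span}\{x_i-x_i':i\in G\},\qquad r=\dim F.$$

*Step 1: $r<\tau_1N$.* Otherwise there is a set $R\subset G$ of $k=\lceil\tau_1N\rceil$ rows for which $X_R-X_R'$ has rank $k$. For $j\in G$, equality of the Gram matrices gives

$$(X_R-X_R')x_j=X_R'(x_j'-x_j).$$

The right side belongs to a set of at most $M$ vectors determined by $X_R'$.

Fix $R$, condition on its rows, and fix $X_R'$. There are at most $(NM)^k$ choices of $(R,X_R')$. Select $k$ independent columns of $X_R-X_R'$. All but $N/50$ rows are soft on at least half of them. By (F1), such a row meets the displayed condition with conditional probability at most $M(1-p)^{k/2}\le e^{-pk/4}$.

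Lemma 2 bounds the total probability by $(NM)^k2^Ne^{-pkN/8}$, which is at most $e^{-cN^2}$.

*Step 2: an orthogonal map with a short description.* For $i\in G$, the vectors $x_i$ and $x_i'$ have the same projection on $F^\perp$. Their projections on $F$ therefore have equal Gram matrices. So there is an orthogonal $O$, equal to the identity on $F^\perp$, with $Ox_i=x_i'$ for all $i\in G$.

Choose a set $R\subset G$ of at most $2r$ rows with two properties. Their differences $x_i-x_i'$ span $F$, and their projections $P_Fx_i$ span the same space as all the $P_Fx_j$ with $j\in G$. Any orthogonal map that fixes $F^\perp$ pointwise and is correct on $R$ is then correct on $G$. We select $O$ by a fixed rule from $(X_R,X_R')$.

Suppose that $r\ge1$ and $\operatorname{rank}(O-\Pi)\le r/2$ for some $\Pi$. Then $\operatorname{rank}(\Pi-I)\le3r/2$, so $\Pi$ affects at most $3r$ coordinates. Apply $\Pi^{-1}$ to the transitions of $\Sigma'$. The new $F$ has dimension at most $r/2$, and each $d(x_i,x_i')$ grows by at most $3r$.

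Repeat this with the same $G$. At the end, $d(x_i,x_i')\le7\tau_1T$ on $G$, and either $r=0$ or $\min_\Pi\operatorname{rank}(O-\Pi)>r/2$.

*Step 3: $r=0$.* For given $r\ge1$, there are at most $(Ne^{H(7\tau_1)T})^{2r}$ choices of $R$ and of the positions where $X_R'$ differs from $X_R$. Fix one and condition on the rows in $R$. This fixes $O$.

All but $\tau N$ of the other rows must satisfy $Ox_i\in\{\pm1\}^T$. By Proposition 3 and Lemma 2, this has probability at most $e^{H(\tau)N-\eta_1rN/4}$. By (7), the sum over all choices and all $r\ge1$ is at most $e^{-cN}$.

*Step 4: the other rows and the time order.* We now have $X_G=X_G'$. Equality of both correlation matrices gives, for every $i$,

$$X_G(x_i-x_i')=0,\qquad X_G(x_i^+-x_i'^+)=0.$$

Since $\tau<c_1$, Lemma 3(b) forces both differences to vanish. In the original labelling this means

$$(\sigma'(t),\sigma'(t+1))=s_t\,(\sigma(\pi(t)),\sigma(\pi(t)+1))$$

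for some signs $s_t$ and a permutation $\pi$. By Lemma 3(b), the columns of $\Sigma$ are distinct up to sign. Comparing consecutive transitions gives $\pi(t+1)=\pi(t)+1$ and $s_{t+1}=s_t$. Hence $\Sigma'=\pm\Sigma$. ∎

## 5. Results

Proposition 4 gives the following result in the limit considered in [1].

**Theorem 1.** *Fix $K$ and $\alpha_0$. For every $J$ satisfying (3) and $N\le T\le\alpha_0N$, the reconstruction applied to $(\hat C,\hat D)$ returns $\pm\Sigma$ with probability at least $1-e^{-cN}$, where $c=c(K,\alpha_0)>0$.*

Consequently, every estimator that is invariant under a global flip coincides, with this probability, with a function of $(\hat C,\hat D)$. This includes the ML estimator whenever it exists, and the penalised ML estimator simulated in [1].

Proposition 2 and the triangle inequality for $\Delta$ show that approximate recovery tolerates errors and extends to longer trajectories.

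**Theorem 2.** *For all $K,\tau>0$ there are $c,C>0$ such that the following holds for every $J$ satisfying (3) and $N\le T\le cN\ln N$. With probability at least $1-2e^{-T}$, every pair of matrices within $\Delta\le e^{-C\alpha}$ of $(\hat C,\hat D)$ is mapped by the reconstruction to an array $\Sigma'$ with $\operatorname{dist}(\Sigma,\Sigma')\le\tau$.*

The errors in the input may be adversarial. At fixed $\alpha$ they may be a constant fraction of the sampling noise, independently of $N$. The next theorem shows that the length is optimal up to a constant for every admissible $J$. It also shows that the exponential dependence on $\alpha$ cannot be removed from Theorem 2.

**Theorem 3.** *There are $\tau_0,c,C>0$, depending only on $K$, with the following properties for every $J$ satisfying (3) and $N\le T\le e^{\sqrt N}$.*

*(a) If $T\ge CN\ln N$, any function of $(\hat C,\hat D)$ achieves $\operatorname{dist}\le\tau_0$ with probability at most $e^{-cNT}$.*

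*(b) Let $L\ge1$, and let $\alpha$ be large in terms of $K$ and $L$. Round the matrices to multiples of $e^{-c\alpha/4}/\sqrt T$. Any function of the rounded matrices achieves $\operatorname{dist}\le\tau_0$ with probability at most*

$$e^{-cNT}+P\big(\|\hat C\|_F^2+\|\hat D\|_F^2>LN\big).$$

*For $J=0$ the last term is at most $3/L$.*

*Proof.* At each step, at least half the fields satisfy $\beta|(J\sigma)_i|\le\sqrt2K$. Hence every array has probability at most $e^{-3cNT}$, for some $c=c(K)>0$.

A ball of radius $\tau_0$ contains at most $2^TT!\,e^{2H(\tau_0)NT}$ arrays. This is at most $e^{cNT}$ for small $\tau_0$. So $\Sigma$ lies within $\tau_0$ of a given list of $e^{cNT}$ arrays with probability at most $e^{-cNT}$.

In (a), the input takes at most $(T+1)^{2N^2}\le e^{cNT}$ values. In (b), on the event of bounded norm, it is a lattice point in a ball of dimension $2N^2$. There are at most $(C\sqrt{L\alpha}\,e^{c\alpha/4})^{2N^2}\le e^{cNT}$ such points. For $J=0$, the expected squared norm is at most $N+2N^2/T\le3N$, and Markov's inequality applies. ∎

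We finally return to the learning curve. For data $Y$, define the optimal mean squared error

$$\varepsilon(Y)=\frac1N\,\mathbb E\,\big\|J-\mathbb E[J\mid Y]\big\|_F^2.$$

**Theorem 4.** *Let the couplings be Gaussian as in section 1, and let $\sigma(1)$ be uniform and independent of $J$. Fix $\alpha\ge1$ and $\beta<\infty$. For every $\gamma>0$ there is $\delta_0>0$, independent of $N$, such that the pair $Y$ obtained by rounding $(\hat C,\hat D)$ to multiples of $\delta_0/\sqrt T$ satisfies*

$$\varepsilon(Y)\le\varepsilon(\Sigma)+\gamma$$

*for large $N$. In particular, $\varepsilon(\hat C,\hat D)-\varepsilon(\Sigma)\to0$.*

The proof is in appendix C. No estimator has error below $\varepsilon(\Sigma)$, so this identifies the largest possible improvement of the EMF method on its own input. According to the replica formulas (2), which we neither use nor prove, the gain at large $\alpha$ is the factor $\beta(1-a^2)/a$.

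## 6. Outlook

At fixed $\alpha$, the loss of the EMF method lies entirely in the processing of the two matrices. Our reconstruction takes exponential time, and it remains open how much of the loss a polynomial time algorithm can recover from the same input.

Two gaps also remain in the recovery results. We proved exact recovery only for bounded $\alpha$, whereas approximate recovery reaches $\alpha=c\ln N$. Moreover, the constants in Theorems 2 and 3 do not match. It would be interesting to know whether there is a sharp threshold, located where the entropy of the trajectory equals the number of digits that the two matrices can store.

## Appendix A. Details on almost additive maps

We use the following consequence of Marton's concentration inequality [13]. If a set has measure at least $e^{-uT}$ in a product probability space with at most $T$ factors, then

$$\text{the points at Hamming distance above }2\sqrt u\,T\text{ from it have measure at most }e^{-2uT}. \tag{A.1}$$

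For a product measure $\mu$, define a *random quadruple* as follows. Draw $x^1,x^2$ independently from $\mu$, and obtain $x^3,x^4$ by exchanging each of their coordinates independently with probability $1/2$. The two pairs are conditionally independent and identically distributed given their common sum.

**Lemma 4** (a form of [10]). *Let all coordinates of $\mu$ be $p$-soft, and let $f$ take values $\pm1$. Put $w=\mathbb E[f(x^1)+f(x^2)-f(x^3)-f(x^4)]^2$. Then $P(f\ne g)\le C_p\sqrt w$ for some $g$ of the form $\pm1$ or $\pm x_t$.*

*Proof.* In the orthonormal product basis,

$$w=\sum_{S\ne\emptyset}(4-2^{3-|S|})\hat f(S)^2.$$

The part $\ell=a_0+\sum_t a_t\chi_t$ of degree at most one therefore satisfies $\|f-\ell\|_2^2\le w$. Hence $\|\ell^2-1\|_1\le2\sqrt w$. By hypercontractivity, the $L^2$ norm of a quadratic polynomial is at most $C_p$ times its $L^1$ norm [14]. Reading off the coefficients of degree two gives $\sum_{t\ne u}a_t^2a_u^2\le C_pw$.

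Let $a_1$ have the largest modulus among the $a_t$ with $t\ge1$. The last sum is at least $(\sum_{t>1}a_t^2)^2$. Thus $\mathbb E\operatorname{Var}(f\mid x_1)\le C_p\sqrt w$. Take $g$ to be the more likely value of $f$ given $x_1$. ∎

*Proof of Proposition 1.* Assume $\theta<1/9$, and put $\lambda=p^8\theta^2/40$. We choose $\zeta$ small in terms of $\theta,p$, and then $\eta$ small in terms of $\zeta$.

Let $\mu$ be $(\theta,p)$-soft, and let $\mathcal E\subset\mathcal D$ have measure at least $e^{-\eta T}$. Freeze the hard coordinates at values that preserve this bound. We still write $\mu$ for the resulting measure, and call the other coordinates free.

**Claim.** There are a set $\mathcal E'\subset\mathcal E$ with $\mu(\mathcal E')\ge e^{-\lambda T}$, a signed permutation $\Pi$, and a set $U$ of at least $(1-2\theta)T$ output coordinates, such that:

- the rows of $\Pi$ indexed by $U$ read free coordinates;
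- for every $x\in\mathcal E'$, the vectors $\phi(x)$ and $\Pi x$ differ in at most $\lambda T$ coordinates of $U$.

*Step 1: fixing predictable outputs.* This step resembles density restoration in communication complexity [15]. Start with $\mathcal E$ and $u=\eta$. Suppose that some $\lceil\zeta T\rceil$ outputs of $\phi$, not yet fixed, take prescribed values on a fraction at least $e^{-u^{1/3}T}$ of the current set, measured by $\mu$. Then restrict to that subset, declare these outputs fixed, and replace $u$ by $u+u^{1/3}$.

This stops after at most $1/\zeta$ steps, at a set $\mathcal E_1$ of measure at least $e^{-uT}$. We have $u\ge\eta$, and $u$ is as small as we wish if $\eta$ is small.

*Step 2: continuity.* Call a vector $z$ with $|z|_0\le10\sqrt u\,T$ *long* if $z=x-x'$ for some $x,x'\in\mathcal E_1$ with $d(\phi(x),\phi(x'))\ge\zeta T$. Fix such a pair, and choose $\lceil\zeta T\rceil$ outputs where the images differ. None of these outputs was fixed in step 1.

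If $\tilde x$ and $\tilde x-z$ also lie in $\mathcal E_1$, then (i) forces $\phi(\tilde x)=\phi(x)$ on all but $\eta T$ of the chosen outputs. By the stopping rule, such points $\tilde x$ form a fraction at most $e^{(H(\eta)-u^{1/3})T}$ of $\mathcal E_1$.

There are only $\exp(O(\sqrt u\ln(1/u))T)$ vectors $z$. Removing these points for all long $z$ leaves a set $\mathcal E_2$ of measure at least $e^{-2uT}$, on which

$$d(x,x')\le10\sqrt u\,T\ \Longrightarrow\ d(\phi(x),\phi(x'))<\zeta T. \tag{A.2}$$

*Step 3: extension to the cube.* Let $\pi(x)$ be a nearest point of $\mathcal E_2$ to $x$, and put $\tilde\phi=\phi\circ\pi$. By (A.1), $d(x,\pi(x))\le3\sqrt u\,T$ with probability $1-o(1)$.

By Cauchy–Schwarz, a random quadruple lies in $\mathcal E_2^4$ with probability at least $e^{-8uT}$. Its law is a product over coordinates. So, with probability $1-o(1)$, it is within $6\sqrt u\,T$ of an additive quadruple in $\mathcal E_2^4$. Together with (i) and (A.2), this gives

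$$\mathbb E\,|\tilde\phi(x^1)+\tilde\phi(x^2)-\tilde\phi(x^3)-\tilde\phi(x^4)|^2\le C\zeta T.$$

Apply Lemma 4 to each output and use Cauchy–Schwarz. We obtain a map $\Lambda$, each of whose outputs is a constant or a signed free coordinate, with $\mathbb E\,d(\tilde\phi(x),\Lambda x)\le C_p\sqrt\zeta\,T$.

The points satisfying both $d(\tilde\phi(x),\Lambda x)\le2C_p\sqrt\zeta\,T$ and $d(x,\pi(x))\le3\sqrt u\,T$ have measure at least $1/3$. Let $\mathcal E'$ consist of the points of $\mathcal E_2$ within $3\sqrt u\,T$ of them. By (A.1), $\mu(\mathcal E')\ge e^{-3uT}$. By (A.2), each $x'\in\mathcal E'$ has a companion $x$ with

$$d(x,x')\le3\sqrt u\,T,\qquad d(\phi(x'),\Lambda x)\le C_p'\sqrt\zeta\,T. \tag{A.3}$$

*Step 4: $\Lambda$ is almost a permutation.* Suppose that $\Lambda$ ignores $k$ free coordinates. Given the coordinates of $x'\in\mathcal E'$ that $\Lambda$ reads, (A.3) and (ii) leave at most $e^{qT}$ possibilities for $x'$, where

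$$q=H(3\sqrt u)+H(C_p'\sqrt\zeta)+H(\eta).$$

Hence $e^{-3uT}\le e^{qT}(1-p)^k$, which gives $k\le\theta T$.

For each coordinate that $\Lambda$ reads, put one output that reads it into $U$. Extend this matching to a signed permutation $\Pi$. The claim now follows from (A.3).

*Step 5: one permutation serves all measures.* Suppose that the claim, applied to another measure and set, gives $(\bar\mu,\bar{\mathcal E}',\bar\Pi,\bar U)$. Draw $x\sim\mu$ and $\bar x\sim\bar\mu$ independently. Let $(x',\bar x')$ be a conditionally independent copy of this pair given $x+\bar x$, and put $z=x-x'=\bar x'-\bar x$.

With probability at least $e^{-4\lambda T}$, we have $x,x'\in\mathcal E'$ and $\bar x,\bar x'\in\bar{\mathcal E}'$. On this event, (i) shows that $\Pi z$ and $\bar\Pi z$ differ in at most $5\lambda T$ coordinates of $U\cap\bar U$.

Let $W$ be the set of $l\in U\cap\bar U$ for which the $l$th rows of $\Pi$ and $\bar\Pi$ differ and the row of $\Pi$ reads a coordinate free for both measures. The coordinates of $z$ are independent. On a commonly free coordinate, $z_t$ takes each of the values $0,\pm2$ with probability at least $p^4$. So each $l\in W$ gives a disagreement with probability at least $p^4$.

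Each $z_t$ affects at most two outputs. If $|W|\ge\theta T$, the bounded differences inequality [13] bounds the probability of at most $5\lambda T$ disagreements by $e^{-p^8\theta^2T/8}<e^{-4\lambda T}$. This is a contradiction.

Hence $\Pi$ and $\bar\Pi$ differ in at most $4\theta T+\theta T+|W|\le6\theta T$ rows. It follows that

$$d(\phi(x),\Pi x)\le9\theta T\quad\text{on }\bar{\mathcal E}'. \tag{A.4}$$

If $\mathcal D$ has measure below $e^{-\eta T}$ under all soft measures, any $\Pi$ proves the proposition. Otherwise take $\Pi$ from the claim with $\mathcal E=\mathcal D$. If $\mathcal B$ had measure above $e^{-\eta T}$ under some soft measure, the claim applied to $\mathcal B$ would contradict (A.4). ∎

## Appendix B. Details on orthogonal maps

We use the Hanson–Wright inequality [16] in the following form. If $z$ has independent centred coordinates in $[-1,1]$ and $\|M\|\le2$, then

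$$P\big(\big||Mz|^2-\mathbb E|Mz|^2\big|>s\big)\le2\exp\big(-c\min(s^2/\|M\|_F^2,\,s)\big). \tag{B.1}$$

*Proof of Proposition 3.* Assume $r\ge1$. For independent $x,x'\sim\mu_i$, put $z=(x-x')/2$. On a soft coordinate, $z_t$ has variance at least $p$ and takes no value with probability above $1-p$. Write $\mathcal D=\{x:Ox\in\{\pm1\}^T\}$ and

$$Q=\sum_l\sum_{t\ne u}O_{lt}^2O_{lu}^2\ \ge\ \sum_l\big(1-\max_tO_{lt}^2\big).$$

Let $\gamma=\gamma(p)$ be small. It suffices to bound the square or the fourth power of $\mu_i(\mathcal D)$ by $\min(1-c,3e^{-cr})$, with $c=c(p)>0$.

*Case $Q<\gamma r$.* The rows of $O$ that contain an entry with square above $1/2$ have these entries in distinct columns. Round those rows and complete the result to a signed permutation $\Pi$. This gives $\|O-\Pi\|_F^2\le8Q$.

Since $O-\Pi$ has rank at least $r$, it has an invertible $r\times r$ submatrix. Let $M$ consist of the corresponding $r$ full rows. All but $N/50$ of the measures are soft on at least half the corresponding columns.

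If $x,x'\in\mathcal D$, then $Mz\in\mathbb Z^r$. For small $\gamma$, there are at most $(1-p)^{-r/4}$ integer vectors of squared norm at most $\sqrt\gamma\,r$. By (F1), $Mz$ equals each of them with probability at most $(1-p)^{r/2}$. Markov's inequality and (B.1) control the larger values, so

$$\mu_i(\mathcal D)^2\le(1-p)^{r/4}+\min\big(8\sqrt\gamma,\ 2e^{-c\sqrt\gamma\,r}\big).$$

This has the required form once $8\sqrt\gamma+(1-p)^{1/4}<1$.

*Case $Q\ge\gamma r$.* A random partition shows that there is a set $S$ for which the terms with $t\in S$ and $u\notin S$ contribute at least $Q/4$. Each pair $(t,u)$ is soft in all but $N/50$ measures. So, for all but $N/25$ measures, the soft pairs among these terms contribute at least $Q/8$.

Take such a measure and freeze its hard coordinates without decreasing the measure of $\mathcal D$. Let $S_1$ and $S_2$ be the free coordinates inside and outside $S$. Form four points by choosing the coordinates in $S_1$ from either $x$ or $x'$, and likewise those in $S_2$. By two applications of Cauchy–Schwarz, all four lie in $\mathcal D$ with probability at least $\mu_i(\mathcal D)^4$.

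Put $y=Ox$, $b^1=O_{S_1}z_{S_1}$ and $b^2=O_{S_2}z_{S_2}$, where the subscripts on $O$ select columns. On this event,

$$y,\qquad y-2b^1,\qquad y-2b^2,\qquad y-2b^1-2b^2$$

are all sign vectors. Hence $b^1,b^2\in\{0,\pm1\}^T$, and their supports are disjoint.

Let $\omega_l=\sum_{t\in S_1}O_{lt}^2$. Then $\sum_l\omega_l(b^2_l)^2=|Mz_{S_2}|^2$ for a matrix $M$ with $\|M\|\le1$ and $\|M\|_F^2\ge Q/8$. Its mean is at least $p\|M\|_F^2$, and its second moment is at most $3\|M\|_F^4$. By the Paley–Zygmund inequality and (B.1), it is below $pQ/16$ with probability at most $\min(1-c,2e^{-cQ})$.

Now condition on a value of $z_{S_2}$ for which this sum is at least $pQ/16$ and $b^2\in\{0,\pm1\}^T$. Let $L$ be the support of $b^2$. The submatrix $O_{L,S_1}$ has operator norm at most one and squared Frobenius norm at least $pQ/16$. Its rank is therefore at least $\max(1,pQ/16)$. By (F1), $b^1$ vanishes on $L$ with probability at most $(1-p)^{\max(1,pQ/16)}$.

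Combining the two bounds gives $\mu_i(\mathcal D)^4\le\min(1-c,3e^{-cQ})$, as required. ∎

## Appendix C. Derivation of the Bayes error

*Proof of Theorem 4.* Fix $\tau>0$. Choose $\delta_0$ so that the rounding error is within the tolerance of Theorem 2 for $K=3\beta$.

Let $\Sigma,\Sigma'$ be conditionally independent trajectories given $Y$. Each is within $\tau$ of the reconstruction from $Y$ with probability $1-o(1)$. Thus $\operatorname{dist}(\Sigma,\Sigma')\le2\tau$ with probability $1-o(1)$.

Let $\nu,\nu'$ be the posterior laws of $J$ given $\Sigma,\Sigma'$, with means $\bar J,\bar J'$. By the law of total variance,

$$\varepsilon(Y)-\varepsilon(\Sigma)=\frac1{2N}\,\mathbb E\|\bar J-\bar J'\|_F^2.$$

The density of $\nu$ is proportional to $\exp(-E_\Sigma(J)-N\|J\|_F^2/2)$, and $E_\Sigma$ is convex. For such a law, the transportation inequality [17] bounds the squared quadratic Wasserstein distance by $2/N$ times the relative entropy. Applying it in both directions gives

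$$N\|\bar J-\bar J'\|_F^2\le D(\nu\|\nu')+D(\nu'\|\nu)=\int(E_{\Sigma'}-E_\Sigma)\,d(\nu-\nu').$$

Suppose that $\operatorname{dist}(\Sigma,\Sigma')\le2\tau$, and align the transitions. Both $\|X-X'\|_F$ and $\|X^+-X'^+\|_F$ are then at most $4\sqrt{\tau NT}$. From (4),

$$|E_{\Sigma'}(J)-E_\Sigma(J)|\le12\beta\sqrt\tau\,NT\,\|J\|.$$

We have $\mathbb E\|J\|\le3$ for large $N$. The exceptional event contributes $o(1)$, because $\|\bar J\|_F^2/N$ has bounded second moment. Therefore

$$\varepsilon(Y)-\varepsilon(\Sigma)\le36\,\alpha\beta\sqrt\tau+o(1).$$

Taking $\tau$ small proves the first assertion. The second follows from $\varepsilon(\Sigma)\le\varepsilon(\hat C,\hat D)\le\varepsilon(Y)$. ∎
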